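# How Strong Can Strong Stationarity Be? Separable Majorizers, Coordinate-wise Minima and a Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck and Pan attach to each consistent majorizer a stationarity measure $S$, whose zeros they call strongly stationary. We determine how large $S$ can be when a smooth function is minimized over a box and the majorizer is separable. The best value $S^*$ is given by a max-min formula and vanishes exactly at the coordinate-wise minima. One majorizer singles out these points if there are finitely many stationary points, but for a certain quartic in $n$ variables no $n-1$ majorizers do. Our main result compares $S^*$ with the sum $N$ of the gains of all one-coordinate moves. If the objective has oscillation $\omega$ and is a sum of terms with at most $d$ variables each, then $S^*\ge 2^{-21d}N^3/\omega^2$ in every dimension. For fixed $d\geq2$ this is sharp up to a logarithmic factor, already for concave quadratics. For quadratics, a bound of this order is attained in expectation by solving one semidefinite program on a random principal submatrix.

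## 1 Introduction

We study the problem

$$\min\{f(\mathbf x):\mathbf x\in B\},\qquad B:=[-1,1]^n,\tag{1}$$

where $f$ is differentiable and $\nabla f$ is $L$-Lipschitz on $B$. We assume that the oscillation $\omega:=\max_Bf-\min_Bf$ is positive.

A majorization-minimization (MM) method replaces $f$, at the current point $\mathbf x$, by a tangent upper bound $h(\cdot,\mathbf x)$. Beck and Pan [4] measure stationarity by the decrease $S_h(\mathbf x)$ that this bound guarantees, and call $\mathbf x$ *strongly stationary* if $S_h(\mathbf x)=0$. For polynomials they use *separable* majorizers, which can be minimized over a box even when they are nonconvex. Their Table 2 shows that the choice matters. In one instance with 32 stationary vertices and 4 optimal ones, one majorizer leaves 20 strongly stationary vertices and another leaves 12.

We ask how far such improvements can go: *what is the largest stationarity measure that a separable majorizer can have?* A natural benchmark is the sum $N(\mathbf x)$ of the gains of the $n$ best one-coordinate moves. For a polynomial of fixed degree, making a random fraction of these moves gains order $N^2/\omega$ on average (Remark 1). One might expect a separable majorizer to certify as much. We show that the correct order in the worst case is $N^3/\omega^2$, up to a logarithmic factor, and that no loss in the dimension occurs.

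Coordinate-wise minima were compared with other optimality conditions in [3], and MM methods that update one block at a time are analyzed in [15]. Nonconvex majorizers are also used in [9]. The separable overapproximations of [16] hold in expectation over a random set of coordinates, whereas a majorizer must hold for every set. On the discrete cube, separable upper bounds appear as supergradients of submodular functions [10] and as fractional certificates [2, 13]. The latter have nonnegative weights and do not certify a decrease.

Our proofs use three earlier ideas. The duality is that of the Bondareva–Shapley theorem [5, 18]. Sampling coordinates and then discarding the troublesome ones goes back to Bourgain and Tzafriri [6], and Tropp [20] made this algorithmic through semidefinite programming. Our sampling estimate extends a matrix estimate of Rudelson and Vershynin [14], and its proof, to multilinear forms. Unlike the tensor estimates of [1], it needs no bound on the entries.

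Section 2 introduces the majorizers. Section 3 computes the best measure and asks how many majorizers are needed to recognize coordinate-wise minima. Section 4 proves the cubic law and its sharpness, and Section 5 applies it to the MM method.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf e$ for the all-ones vector, $\mathbf 1_T$ for the indicator vector of $T\subseteq[n]$, and $c(T)=\sum_{i\in T}c_i$. The vector $\mathbf x[T,\mathbf z]$ agrees with $\mathbf z$ on $T$ and with $\mathbf x$ elsewhere. The vector $\mathbf x[i,s]$ is $\mathbf x$ with its $i$th entry replaced by $s$. Euclidean and spectral norms are written $\|\cdot\|_2$. For a multilinear form $\Phi$, the norm $\|\Phi\|$ is the maximum of $|\Phi|$ over arguments with entries in $[-1,1]$. Matrices are identified with bilinear forms.

## 2 Separable Consistent Majorizers

### 2.1 Definition

**Definition 1.** A function $h:B\times B\to\mathbb R$ is a **consistent majorizer** of $f$ if, for all $\mathbf x,\mathbf y\in B$:

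(A) $h(\mathbf y,\mathbf x)\ge f(\mathbf y)$;

(B) $h(\mathbf x,\mathbf x)=f(\mathbf x)$;

(C) $h(\cdot,\mathbf x)$ is directionally differentiable, with derivative $\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)$ at $\mathbf x$ in the direction $\mathbf y-\mathbf x$;

(D) $h(\mathbf y,\cdot)$ is upper semicontinuous.

It is **separable** if $h(\mathbf y,\mathbf x)=f(\mathbf x)+\sum_ih_i(y_i,\mathbf x)$. By (B), we may and do normalize the components so that $h_i(x_i,\mathbf x)=0$.

This is [4, Definition 2] for the sum of $f$ and the indicator function of $B$. To extend $h$ to $\mathbb R^n\times\mathbb R^n$, project $\mathbf x$ onto $B$ and put $h=\infty$ for $\mathbf y\notin B$. The stationarity measure of a separable $h$ is

$$S_h(\mathbf x):=f(\mathbf x)-\inf_{\mathbf y\in B}h(\mathbf y,\mathbf x)=-\sum_{i=1}^n\inf_{|s|\le1}h_i(s,\mathbf x).$$

Its zeros are stationary points of (1) [4, Lemma 3]. We also define the continuous functions

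$$g_i(\mathbf x):=f(\mathbf x)-\min_{|s|\le1}f(\mathbf x[i,s]),\qquad N(\mathbf x):=\sum_{i=1}^ng_i(\mathbf x).$$

A point with $N(\mathbf x)=0$ is a **coordinate-wise minimum**.

**Lemma 1.** *Let $h$ be a separable consistent majorizer.*

1. *We have $h_i(s,\mathbf x)\ge f(\mathbf x[i,s])-f(\mathbf x)$. Hence $0\le-\inf_sh_i(s,\mathbf x)\le g_i(\mathbf x)$.*
2. *Each function $h_i(s,\cdot)$ is upper semicontinuous.*

*Proof.* Part 1 is (A) at $\mathbf y=\mathbf x[i,s]$. For part 2, fix this $\mathbf y$ and let $\mathbf x'\to\mathbf x$. Then

$$h_i(s,\mathbf x')=h(\mathbf y,\mathbf x')-f(\mathbf x')-\sum_{j\ne i}h_j(x_j,\mathbf x').$$

By part 1, $h_j(x_j,\mathbf x')\ge f(\mathbf x'[j,x_j])-f(\mathbf x')\to0$. Thus (D) gives $\limsup h_i(s,\mathbf x')\le h(\mathbf y,\mathbf x)-f(\mathbf x)=h_i(s,\mathbf x)$. □

### 2.2 Examples

*Example 1 (diagonal majorizers [4, Example 9]).* Let $f(\mathbf y)=\mathbf y^T\mathbf Q\mathbf y+\mathbf b^T\mathbf y$ with $\mathbf Q$ symmetric. Each diagonal matrix $\Lambda\succeq\mathbf Q$ gives a separable consistent majorizer

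$$h^\Lambda(\mathbf y,\mathbf x)=f(\mathbf x)+\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)+(\mathbf y-\mathbf x)^T\Lambda(\mathbf y-\mathbf x).$$

*Example 2 (almost exact along one axis).* Fix $i$ and $\eta>0$, and put

$$\begin{aligned}h_i(s,\mathbf x)&=f(\mathbf x[i,s])-f(\mathbf x)+\eta(s-x_i)^2,\\ h_j(s,\mathbf x)&=\partial_jf(\mathbf x)(s-x_j)+\Big(\frac L2+\frac{L^2}{4\eta}\Big)(s-x_j)^2\qquad(j\ne i).\end{aligned}$$

To verify (A), apply the descent lemma at $\mathbf w=\mathbf x[i,y_i]$ and use

$$(\nabla f(\mathbf w)-\nabla f(\mathbf x))^T(\mathbf y-\mathbf w)\le\eta(y_i-x_i)^2+\frac{L^2}{4\eta}\|\mathbf y-\mathbf w\|_2^2.$$

Properties (B)–(D) are immediate. This majorizer satisfies $S_h\ge g_i-4\eta$ on $B$.

### 2.3 Majorizers with Prescribed Gains

The next lemma shows that only the $2^n$ mixtures of the current point and a target point matter.

**Lemma 2.** *Let $\mathbf x,\mathbf z\in B$ and $\mathbf c\in\mathbb R^n$ satisfy*

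$$c(T)\le f(\mathbf x)-f(\mathbf x[T,\mathbf z])\qquad\text{for all }T\subseteq[n].\tag{2}$$

*For each $\varepsilon>0$ there is a separable consistent majorizer $h$, continuous on $B\times B$, with $S_h(\mathbf x)\ge c([n])-n\varepsilon$.*

*Proof.* Let $G=\max_B\|\nabla f\|_\infty$ and $M>\max\{L/2,\,2nG^2/\varepsilon\}$. The function

$$\rho(\mathbf x'):=\max_{T\subseteq[n]}\{f(\mathbf x'[T,\mathbf z])-f(\mathbf x')+c(T)\}$$

is continuous and nonnegative, and $\rho(\mathbf x)=0$. Set $h_i=\min\{p_i,q_i\}$, where

$$\begin{aligned}p_i(s,\mathbf x')&=-c_i+\varepsilon+\rho(\mathbf x')+M(s-z_i)^2,\\ q_i(s,\mathbf x')&=\partial_if(\mathbf x')(s-x_i')+M(s-x_i')^2.\end{aligned}$$

Then $\sum_ih_i(y_i,\mathbf x')$ is the minimum over $T$ of

$$H_T:=\sum_{i\in T}p_i(y_i,\mathbf x')+\sum_{i\notin T}q_i(y_i,\mathbf x').$$

The descent lemma gives $H_\emptyset\ge f(\mathbf y)-f(\mathbf x')$. For $T\ne\emptyset$ and $\mathbf w=\mathbf x'[T,\mathbf z]$,

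$$\begin{aligned}H_T&\ge f(\mathbf w)-f(\mathbf x')+\varepsilon-G\|\mathbf y-\mathbf w\|_1+M\|\mathbf y-\mathbf w\|_2^2\\&\ge f(\mathbf y)-f(\mathbf x')+\varepsilon-2G\|\mathbf y-\mathbf w\|_1+M\|\mathbf y-\mathbf w\|_2^2\\&\ge f(\mathbf y)-f(\mathbf x')+\varepsilon/2.\end{aligned}$$

This proves (A). Taking $T=\{i\}$ and $\mathbf y=\mathbf x'$ shows that $p_i(x_i',\mathbf x')\ge\varepsilon/2$. Hence $h_i=q_i$ for $s$ near $x_i'$, which gives (B) and (C). Continuity gives (D). Finally, $h_i(z_i,\mathbf x)\le-c_i+\varepsilon$. □

## 3 The Best Stationarity Measure and Condition

Let $S^*(\mathbf x)$ be the supremum of $S_h(\mathbf x)$ over all separable consistent majorizers $h$. A *fractional partition* is a family of weights $w_T\ge0$, indexed by the nonempty subsets of $[n]$, such that $\sum_{T\ni i}w_T=1$ for each $i$.

**Theorem 1.** *For every $\mathbf x\in B$,*

$$S^*(\mathbf x)=\max_{\mathbf z\in B}\ \min_w\ \sum_Tw_T\big(f(\mathbf x)-f(\mathbf x[T,\mathbf z])\big),\tag{3}$$

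*where $w$ ranges over the fractional partitions. Moreover,*

$$\max_ig_i(\mathbf x)\le S^*(\mathbf x)\le N(\mathbf x).\tag{4}$$

*Thus a point is strongly stationary for every separable consistent majorizer if and only if it is a coordinate-wise minimum.*

*Proof.* For any $h$ and $\mathbf z$, the numbers $c_i=-h_i(z_i,\mathbf x)$ satisfy (2), by (A). Together with Lemma 2, this shows that $S^*(\mathbf x)$ is the supremum of $c([n])$ over all pairs $(\mathbf z,\mathbf c)$ satisfying (2). For fixed $\mathbf z$ this is a feasible and bounded linear program. Its dual is the inner problem in (3), whose value is continuous in $\mathbf z$.

The upper bound in (4) follows from Lemma 1. For the lower bound, let $\mathbf z$ be the best move in coordinate $i$, and take $c_i=g_i(\mathbf x)$ and $c_j=0$ for $j\ne i$. □

In Theorem 1 the majorizer may change with the point. Property (D) can prevent a fixed majorizer from serving all points.

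**Theorem 2.**

1. *If (1) has finitely many stationary points, there is a separable consistent majorizer whose strongly stationary points are exactly the coordinate-wise minima.*
2. *For every $f$ and $\delta>0$, there are $n$ separable consistent majorizers whose common strongly stationary points satisfy $N\le\delta$.*
3. *For each $n\ge2$, there are a quartic polynomial and a number $\delta>0$ such that any $n-1$ separable consistent majorizers have a common strongly stationary point with $N>\delta$.*

*Proof.* 1. Let $\mathbf x^1,\dots,\mathbf x^m$ be the stationary points with $N>0$. If there are none, any separable consistent majorizer will do. Otherwise, Lemma 2 gives continuous ones, $h^1,\dots,h^m$, with $S_{h^l}(\mathbf x^l)>0$. Choose continuous functions $\chi_l\ge0$ on $B$ with $\sum_l\chi_l=1$ and $\chi_l(\mathbf x^l)=1$. Then $\sum_l\chi_l(\mathbf x)h^l(\mathbf y,\mathbf x)$ is a separable consistent majorizer whose measure is positive at each $\mathbf x^l$. Its measure is also positive at nonstationary points, and it vanishes at coordinate-wise minima by (4).

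2. Use Example 2 for $i=1,\dots,n$, with $\eta=\delta/(4n)$.

3. Put $a=1-1/n$ and

$$f(\mathbf y)=\varphi(\mathbf e^T\mathbf y),\qquad\varphi(\tau)=\tau^2(\tau-a)(\tau-2a).$$

The set $\Sigma=\{\mathbf x:\mathbf e^T\mathbf x=0,\ x_i\le1/n\text{ for all }i\}$ is a simplex in $B$, with barycentric coordinates $b_i=1/n-x_i$, and $f=0$ on $\Sigma$. From $\mathbf x\in\Sigma$, coordinate $i$ can increase by at most $a+b_i$, and $\varphi<0$ exactly on $(a,2a)$. Hence $g_i(\mathbf x)>0$ if and only if $b_i>0$. By compactness we can fix $\delta$ with $0<\delta<\min_\Sigma N$.

For a separable consistent majorizer $h$, let

$$U_i^h=\{\mathbf x\in\Sigma:\inf_sh_i(s,\mathbf x)<0\}.$$

By Lemma 1, this set is open in $\Sigma$ and misses the facet $\{b_i=0\}$. The sets $U_1^h,\dots,U_n^h$ are pairwise disjoint. Indeed, suppose that $h_i(x_i+\tau,\mathbf x)<0$ and $h_j(x_j+\tau',\mathbf x)<0$ with $i\ne j$. Lemma 1 gives $\tau,\tau'>a$, while (A) gives $\varphi(\tau+\tau')<0$, a contradiction.

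Suppose that $n-1$ majorizers have no common strongly stationary point in $\Sigma$. Then the sets $U_i=\bigcup_hU_i^h$ cover $\Sigma$. We use the covering form of the Sperner–KKM lemma [11]: if $n$ open sets cover an $(n-1)$-simplex and the $i$th set misses the $i$th facet, then they have a common point. By the pigeonhole principle, this point lies in $U_i^h\cap U_j^h$ for some $h$ and $i\ne j$, which is impossible. □

*Example 3.* A strictly concave quadratic has at most one stationary point in the relative interior of each face of $B$, so part 1 applies. Its coordinate-wise minima are vertices. For the matrix $\mathbf Q_1$ of [4, Example 12], the conditions $x_i\sum_{j\ne i}Q_{ij}x_j\le0$ reduce to $x_1=x_3$ and $x_2=x_4=-x_5$. These four vertices have the same objective value. A single separable majorizer therefore reduces the counts 20 and 12 quoted in Section 1 to the four global minimizers.

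## 4 The Cubic Law

The two sides of (4) can differ by a factor of $n$. We now remove the dimension from the lower bound.

**Definition 2.** The function $f$ has **interaction order at most $d$** if, on $B$, it is a sum of functions that each depend on at most $d$ coordinates.

Polynomials of degree at most $d$ have this property. There is no restriction on the number of terms in which a coordinate appears.

### 4.1 Random Restrictions

A *$t$-sample* of a finite set contains each element independently with probability $t\in[0,1]$. Let $\Phi$ be a $k$-linear form on $\mathbb R^{I_1}\times\dots\times\mathbb R^{I_k}$, where the index sets are disjoint. We write $\Phi_A$ for its restriction to vectors supported in $A$. The following lemma is proved in the appendix. The case $k=2$ is essentially contained in [14].

**Lemma 3.** *If $k\ge2$ and $A$ is a $t$-sample of $I_1\cup\dots\cup I_k$, then*

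$$\mathbb E\|\Phi_A\|\le4^kt^{3/2}\|\Phi\|.$$

We use it to show that a bounded polynomial is almost additive on all subsets of a sample simultaneously.

**Lemma 4.** *Let $d\ge2$, and let $v$ be a multilinear polynomial of degree at most $d$, with $v(\mathbf 0)=0$ and $|v|\le\omega$ on $[0,1]^n$. Let $v_k$ be its homogeneous part of degree $k$. Define*

$$R(A):=\max\sum_l\big|v(\mathbf 1_{T_l})-v_1(\mathbf 1_{T_l})\big|,$$

*where the maximum is over all families of pairwise disjoint subsets $T_l$ of $A$. Then $|v_1(\mathbf e)|\le6^d\omega$, and a $t$-sample $A$ of $[n]$ satisfies*

$$\mathbb E R(A)\le2^{9d}t^{3/2}\omega.$$

*Proof.* Fix $\mathbf y\in[0,1]^n$. The polynomial $s\mapsto v(s\mathbf y)$ is bounded by $\omega$ on $[0,1]$. By Bernstein's ellipse inequality, it is bounded by $(3+\sqrt8)^d\omega$ on the complex region $|s|+|s-1|\le3$, which contains the unit disc. Cauchy's estimate gives

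$$|v_k(\mathbf y)|\le6^d\omega\qquad(\mathbf y\in[0,1]^n).\tag{5}$$

This includes the first assertion.

Now fix $k\ge2$. Color the coordinates independently and uniformly with $k$ colors, independently of $A$, and call the color classes $I_1,\dots,I_k$. The monomials of $v_k$ that use every color form a $k$-linear form $\Phi$. A given monomial does so with probability $k!/k^k$. Hence

$$v_k(\mathbf 1_T)=\frac{k^k}{k!}\,\mathbb E_I\,\Phi(\mathbf 1_{T\cap I_1},\dots,\mathbf 1_{T\cap I_k}).\tag{6}$$

For $\mathbf y^a\in[0,1]^{I_a}$, extended by zero, inclusion-exclusion gives

$$\Phi(\mathbf y^1,\dots,\mathbf y^k)=\sum_{J\subseteq[k]}(-1)^{k-|J|}\,v_k\Big(\sum_{a\in J}\mathbf y^a\Big).$$

Splitting general arguments into positive and negative parts and using (5), we obtain $\|\Phi\|\le4^k6^d\omega$.

Let $T_l\subseteq A$ be pairwise disjoint, and put $\phi_l=\Phi(\mathbf 1_{T_l\cap I_1},\dots,\mathbf 1_{T_l\cap I_k})$. Take independent uniform signs $\epsilon_l^a$ for $a<k$, and set $\epsilon_l^k=\operatorname{sign}(\phi_l)\prod_{a<k}\epsilon_l^a$. The vectors $\mathbf y^a=\sum_l\epsilon_l^a\mathbf 1_{T_l\cap I_a}$ are supported in $A$ and have entries in $[-1,1]$. Terms involving different indices $l$ have mean zero, so

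$$\sum_l|\phi_l|=\mathbb E_\epsilon\Phi(\mathbf y^1,\dots,\mathbf y^k)\le\|\Phi_A\|.$$

The right-hand side does not depend on the family $(T_l)$. By (6), Lemma 3 and $k^k/k!\le3^k$,

$$\mathbb ER(A)\le\sum_{k=2}^d3^k\cdot4^kt^{3/2}\cdot4^k6^d\omega\le2\cdot288^d\,t^{3/2}\omega\le2^{9d}t^{3/2}\omega.\qquad\square$$

### 4.2 The Lower Bound

**Theorem 3 (cubic law).** *Let $f$ have interaction order at most $d$, where $d\ge2$. Then, for every $n$ and every $\mathbf x\in B$,*

$$S^*(\mathbf x)\ge2^{-21d}\,\frac{N(\mathbf x)^3}{\omega^2}.$$

*Proof.* Write $g_i=g_i(\mathbf x)$ and $N=N(\mathbf x)$. For each $i$, let $z_i$ minimize $f(\mathbf x[i,\cdot])$ on $[-1,1]$. Let $v$ be the multilinear polynomial with

$$v(\mathbf 1_T)=f(\mathbf x)-f(\mathbf x[T,\mathbf z]).$$

By Definition 2 its degree is at most $d$. It is bounded by $\omega$ on $\{0,1\}^n$, hence on $[0,1]^n$. Also $v(\mathbf 0)=0$ and $v_1(\mathbf 1_T)=g(T)$.

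Start with any set $A\subseteq[n]$. As long as the remaining set has a subset $T$ with $v(\mathbf 1_T)<g(T)/2$, delete such a subset. Let $A'$ be what is left. The deleted sets are pairwise disjoint, and each satisfies $g(T)<2|v(\mathbf 1_T)-v_1(\mathbf 1_T)|$. Therefore

$$g(A')\ge g(A)-2R(A).$$

Every $T\subseteq A'$ satisfies $v(\mathbf 1_T)\ge g(T)/2$. Thus (2) holds for the target $\mathbf x[A',\mathbf z]$, with $c_i=g_i/2$ on $A'$ and $c_i=0$ elsewhere. By Lemma 2,

$$S^*(\mathbf x)\ge\tfrac12g(A)-R(A).$$

Now let $A$ be a $t$-sample and put $C=2^{9d}$. Lemma 4 gives

$$S^*(\mathbf x)\ge\tfrac12tN-Ct^{3/2}\omega.$$

Choose $t=(N/(4C\omega))^2$, which is at most 1 because $N=v_1(\mathbf e)\le6^d\omega$. The right-hand side becomes $N^3/(64C^2\omega^2)$, and $64C^2\le2^{21d}$. □

*Remark 1.* Moving a $t$-sample of the coordinates to $\mathbf z$ gains $v(t\mathbf e)$ in expectation. By Markov's polynomial inequality, $N\le2d^2\omega$ and $v(t\mathbf e)\ge tN-2d^4\omega t^2$. A suitable $t$ therefore gains $N^2/(8d^4\omega)$ on average. A majorizer must also account for the worst subset of the moved coordinates, and this changes $t^2$ into $t^{3/2}$.

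*Remark 2.* The constant must depend on $d$. With $\mathbf u=(\mathbf y+\mathbf e)/2$, the function $f=-\sum_iu_i\prod_{j\ne i}(1-u_j)$ has $\omega=1$ and $N(-\mathbf e)=n$, whereas $S^*\le\omega$ always holds. We do not know whether a polynomial in $d$ can replace $2^{21d}$.

### 4.3 Sharpness of the Exponent

**Theorem 4.** *For all sufficiently large $n$, there are a strictly concave quadratic $f$ and a vertex $\mathbf x$ such that $N=N(\mathbf x)$ satisfies $2\sqrt n\le\omega/N\le16\sqrt n$ and*

$$S^*(\mathbf x)\le2^{10}\log_2\Big(\frac\omega N\Big)\frac{N^3}{\omega^2}.$$

*Moreover, every diagonal majorizer of Example 1 satisfies $S_{h^\Lambda}(\mathbf x)\le2^8N^3/\omega^2$.*

*Proof.* Choose a symmetric matrix $\mathbf W$ with zero diagonal and off-diagonal entries $\pm1$ that has two properties:

- $\|\mathbf W\|_2\le3\sqrt n$;
- every index set on which all off-diagonal entries equal $-1$ has at most $2\log_2n$ elements.

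A uniformly random choice has the first property [8] and the second [7] with probability tending to one. Put $\mathbf x=-\mathbf e$, $\mathbf u=(\mathbf y+\mathbf e)/2$, $\kappa=4\sqrt n$ and

$$f=\mathbf u^T\mathbf W\mathbf u+\sum_{i=1}^n\psi(u_i),\qquad\psi(u)=\kappa u(1-u)-\frac u2.$$

This function is strictly concave, and $f(\mathbf x)=0$. On $[0,1]$, the minimum of $\psi$ is $-1/2$, and $\psi(u)<0$ forces $u>7/8$. Hence $g_i=1/2$ and $N=n/2$.

The value of $f$ at the center of $B$ exceeds its average over the vertices by $\kappa n/4=n^{3/2}$. Bounding each term from above as well, we get $n^{3/2}\le\omega\le8n^{3/2}$. This gives the bounds on $\omega/N$, and also $N^3/\omega^2\ge2^{-9}$.

Let $h$ be a separable consistent majorizer, and call $i$ *active* if $h_i(\cdot,\mathbf x)$ takes a negative value. By Lemma 1, such a value occurs only where $u_i>7/8$, and $S_h(\mathbf x)$ is at most half the number of active indices. If $i\ne j$ are active, (A) gives

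$$0>2W_{ij}u_iu_j+\psi(u_i)+\psi(u_j)\ge2W_{ij}u_iu_j-1$$

for some $u_i,u_j>7/8$. Thus $W_{ij}=-1$. There are at most $2\log_2n$ active indices, so

$$S^*(\mathbf x)\le\log_2n\le2\log_2(\omega/N).$$

In the variables $\mathbf u$, a diagonal majorizer has components $\psi(u_i)+\mu_iu_i^2$ with $\operatorname{diag}(\mu)\succeq\mathbf W$. An active index has $\mu_i<1$. The principal minors of orders one and two give $\mu_i\ge0$ and $\mu_i\mu_j\ge1$ for $i\neq j$. So at most one index is active, and $S_{h^\Lambda}(\mathbf x)\le1/2$. □

## 5 The MM Method with Adaptive Separable Majorizers

### 5.1 The General Scheme

By Theorem 2, a fixed separable majorizer may stall at a point that is not a coordinate-wise minimum. We therefore let the inexact method of [4] choose its majorizer anew at each iteration.

**Algorithm 1.** *Given $\theta\in(0,1)$, $\gamma\in(0,1)$ and $\mathbf x^0\in B$, repeat for $k=0,1,\dots$:*

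- *Choose a separable consistent majorizer $h^k$ with $S_{h^k}(\mathbf x^k)\ge\theta S^*(\mathbf x^k)$.*
- *Choose $\mathbf x^{k+1}\in B$ with $f(\mathbf x^k)-h^k(\mathbf x^{k+1},\mathbf x^k)\ge\gamma S_{h^k}(\mathbf x^k)$.*

**Corollary 1.** *Every accumulation point of Algorithm 1 is a coordinate-wise minimum. If $f$ has interaction order at most $d$, where $d\ge2$, then*

$$\min_{k<K}N(\mathbf x^k)\le\frac{2^{7d}\,\omega}{(\gamma\theta K)^{1/3}}\qquad(K\ge1).$$

*Proof.* By (A), $\gamma\theta\sum_kS^*(\mathbf x^k)\le\omega$. Then (4) gives $N(\mathbf x^k)\to0$, and $N$ is continuous. The rate follows from Theorem 3. □

The corollary counts iterations and does not bound the cost of finding $h^k$. Theorem 4 concerns a single step, so we do not claim that the rate is optimal over many steps.

### 5.2 Quadratic Objectives

For quadratics, the cubic law can be attained by applying the semidefinite program of [4, Example 9] to a random principal submatrix. Let $f$ be as in Example 1, let $\mathbf W$ be the off-diagonal part of $\mathbf Q$, and suppose that a bound $\Omega\ge\omega$ is known.

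**Algorithm 2.** *Given $\mathbf x\in B$ with $N=N(\mathbf x)>0$:*

- *Put $t=(N/(256\Omega))^2$ and $\eta=2^{-20}N^3/(n\Omega^2)$, and draw a $t$-sample $A$ of $[n]$.*
- *Find $\mu\in\mathbb R^A$ minimizing $\mu(A)$ subject to $\operatorname{diag}(\mu)\succeq\mathbf W_{A,A}$.*
- *Return the diagonal matrix $\Lambda$ with $\Lambda_{ii}=Q_{ii}+\mu_i+\eta$ for $i\in A$ and $\Lambda_{ii}=\|\mathbf Q\|_2+\|\mathbf Q\|_2^2/\eta$ otherwise.*

**Proposition 1.** *The output satisfies $\Lambda\succeq\mathbf Q$ and $\mathbb ES_{h^\Lambda}(\mathbf x)\ge2^{-18}N^3/\Omega^2$.*

*Proof.* As in Theorem 3, $N\le36\omega$, so $t\le1$. The diagonal blocks of $\Lambda-\mathbf Q$ on $A$ and on its complement dominate $\eta\mathbf I$ and $(\|\mathbf Q\|_2^2/\eta)\mathbf I$, respectively. The off-diagonal block has spectral norm at most $\|\mathbf Q\|_2$. Hence $\Lambda\succeq\mathbf Q$.

Since $\mathbf W$ has zero diagonal, $\mu\ge0$. Semidefinite duality and Grothendieck's inequality, whose constant is less than 2 [12], give

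$$\mu(A)=\max\{\langle\mathbf W_{A,A},\mathbf X\rangle:\mathbf X\succeq0,\ X_{ii}=1\}\le2\|\mathbf W_{A,A}\|.$$

For $i\in A$, the $i$th component of $h^\Lambda$ at the best one-coordinate move is at most $-g_i+4(\mu_i+\eta)$. Consequently,

$$S_{h^\Lambda}(\mathbf x)\ge g(A)-8\|\mathbf W_{A,A}\|-4n\eta.\tag{7}$$

Split $[n]$ uniformly at random into $I_1$ and $I_2$. Each off-diagonal entry lies in $I_1\times I_2$ with probability $1/4$, so

$$\|\mathbf W_{A,A}\|\le4\,\mathbb E_I\|\mathbf W_{A\cap I_1,A\cap I_2}\|.$$

For $\mathbf y^a\in B$ supported in $I_a$,

$$8(\mathbf y^1)^T\mathbf W\mathbf y^2=\sum_{s_1,s_2=\pm1}s_1s_2f(s_1\mathbf y^1+s_2\mathbf y^2)\le2\omega.$$

Thus $\|\mathbf W_{I_1,I_2}\|\le\omega/4$, and Lemma 3 gives $\mathbb E\|\mathbf W_{A,A}\|\le16t^{3/2}\Omega$. By (7),

$$\mathbb ES_{h^\Lambda}(\mathbf x)\ge tN-128t^{3/2}\Omega-4n\eta=2^{-18}N^3/\Omega^2.\qquad\square$$

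Suppose that each iteration minimizes this majorizer exactly, and that the method stays put once $N=0$. Then $f$ never increases. Summing the expected decreases and applying Jensen's inequality gives $\mathbb E\min_{k<K}N(\mathbf x^k)\le64\,\Omega K^{-1/3}$.

## Appendix: A Proof of Lemma 3

Let $\epsilon_i$ be independent uniform signs. We use two standard facts.

- The contraction principle [17, Lemma 26.9]: for a bounded set of vectors $\mathbf a$, we have $\mathbb E\sup_{\mathbf a}\sum_i\epsilon_i|a_i|\le\mathbb E\sup_{\mathbf a}\sum_i\epsilon_ia_i$.
- Khintchine's inequality [19]: $\|\mathbf a\|_2\le\sqrt2\,\mathbb E|\sum_i\epsilon_ia_i|$.

*Proof.* We first sample only the first argument. Let $\delta_i$ be the indicator of $i\in A$, and put $\xi=(\epsilon_i\delta_i)_{i\in I_1}$. Let $\mathbf w$ range over the other $k-1$ arguments, with entries in $[-1,1]$, and set $a_i(\mathbf w)=\Phi(\mathbf 1_{\{i\}},\mathbf w)$. The restricted form has norm $\sup_{\mathbf w}\sum_i\delta_i|a_i(\mathbf w)|$.

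Let $\delta'$ be an independent copy of $\delta$. Jensen's inequality, the symmetry of $\delta_i-\delta_i'$, and contraction give, in this order,

$$\begin{aligned}\mathbb E\sup_{\mathbf w}\sum_i\delta_i|a_i(\mathbf w)|&\le t\|\Phi\|+\mathbb E\sup_{\mathbf w}\sum_i(\delta_i-\delta_i')|a_i(\mathbf w)|\\&\le t\|\Phi\|+2\,\mathbb E\sup_{\mathbf w}\sum_i\epsilon_i\delta_i|a_i(\mathbf w)|\\&\le t\|\Phi\|+2\,\mathbb E\|\Phi(\xi,\cdot)\|.\end{aligned}\tag{8}$$

The $(k-1)$-linear form $\Phi(\xi,\cdot)$ always has norm at most $\|\Phi\|$. For $k=2$, the Cauchy–Schwarz and Khintchine inequalities give the better bound

$$\mathbb E\|\Phi(\xi,\cdot)\|\le\sqrt t\sum_j\Big(\sum_i\Phi_{ij}^2\Big)^{1/2}\le\sqrt{2t}\;\mathbb E\sum_j\Big|\sum_i\epsilon_i\Phi_{ij}\Big|\le\sqrt{2t}\,\|\Phi\|.\tag{9}$$

Consider all $k$-linear forms of norm at most one. Let $\alpha_k$ be the supremum of the expected norm after sampling all arguments but one, and let $\beta_k$ be the supremum after sampling all arguments. Apply (8) to one sampled argument, conditionally on the other samples. This gives

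$$\alpha_k\le t+2\alpha_{k-1},\qquad\beta_k\le t\alpha_k+2\beta_{k-1}\qquad(k\ge3).$$

Sampling a linear form multiplies its norm by $t$ in expectation. So (8) and (9) also give

$$\alpha_2\le t+2\sqrt{2t}\le4\sqrt t,\qquad\beta_2\le t\alpha_2+2t\sqrt{2t}\le7t^{3/2}.$$

Induction yields first $\alpha_k\le4^{k-1}\sqrt t$ and then $\beta_k\le4^kt^{3/2}$. □
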